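\documentclass[twoside]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}
\numberwithin{equation}{section}
\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\XX{{\mathbb X}}
\def\x{{\bf x}}
\def\z{{\bf z}}
\def\k{{\bf k}}
\def\bl{{\bf l}}
\def\u{{\bf u}}
\def\one{{\bf 1}}
\def\Proj{\mathsf{Proj}}
\def\Deg{\mathsf{deg}}
\def\eref#1{(\ref{#1})}

\title{A dimension-free Jackson theorem in $L^1$ and the optimal degree for agnostic learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complexity of agnostic learning is governed by the least degree of a polynomial that approximates a classifier within $\epsilon$ in $L^1$. For sets of Gaussian surface area $\Gamma$, the known bounds on this degree are $O(\Gamma^2/\epsilon^4)$ and, more recently, $O(\Gamma^2\log(1/\epsilon)/\epsilon^2)$. We prove that the exact order is $\Gamma^2/\epsilon^2$. This follows from a Jackson theorem with an absolute constant: on Gauss space and on every product probability space, the $L^1$ distance from a function to the polynomials of degree $n$ is at most a constant times its noise sensitivity at time $1/n$. For classifiers, the theorem holds with moduli of smoothness of every order. The polynomial is built from non-positive kernels that preserve moments, applied separately to two factors at each dyadic scale. We also construct localized witness functions which show that, for small $\epsilon$, the resulting degrees $(\log r)/\epsilon^2$ for intersections of $r$ halfspaces and $\sqrt q/\epsilon^2$ for convex subsets of $\RR^q$ are of the exact order.
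\end{abstract}

\section{Introduction}
The problem of \textbf{agnostic learning} can be stated as follows. We observe independent pairs $(\x_j,y_j)$, where $\x_j$ has $q$ coordinates and a known distribution $\mu$, and nothing is assumed about the label $y_j\in\{0,1\}$. We seek a classifier whose error is within $\epsilon$ of the least error in a given class $\mathcal{C}$. If every member of $\mathcal{C}$ can be approximated within $\epsilon$ in $L^1(\mu)$ by a polynomial of degree $n$, then polynomial regression solves the problem in time polynomial in $q^n$ and $1/\epsilon$ \cite{kkms}. For the Gaussian measure and for the discrete cube, the least such degree also gives a matching lower bound for statistical query algorithms when $q$ is large \cite{dftww, dkpz}. Thus, the exponent in the running time is the answer to a question in approximation theory. Since $q$ is large, the constants in that answer must be independent of $q$.

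Klivans, O'Donnell and Servedio \cite{kos} proved that degree $O(\Gamma^2/\epsilon^4)$ suffices for every set of Gaussian surface area at most $\Gamma$. They truncate the Hermite expansion and bound the $L^1$ error by the $L^2$ error. Feldman, Kothari and Vondr\'ak \cite{fkv} observed, on the cube, that it is better to smooth the function with the positive noise kernel before truncating. Pesenti, Slot and Wiedmer \cite{psw} carried this over to Gauss space, and obtained degree $O(\Gamma^2\log(1/\epsilon)/\epsilon^2)$. To our knowledge, this is the best general bound so far. The logarithm arises because the multiplier $e^{-tm}$ of the noise kernel must fall below $\epsilon$ before the series can be cut off.

In one variable, Freud's theorems on weighted approximation (see \cite{lubinsky}) show that no logarithm is needed. This covers a single Gaussian halfspace; see also \cite{dkn}. The question is whether the same is true in all dimensions. Outside $L^2$, one cannot take this for granted. The Gaussian Bernstein inequality is dimension-free for $p\ge2$ \cite{cclz}, while the related heat smoothing conjecture fails for $1<p<2$ \cite{heat}.

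Non-positive kernels also appear in the work of Mhaskar, Cloninger and Cheng \cite{mcc} on the estimation of measures. They replace a positive kernel by a non-positive, localized Hermite kernel that preserves moments, and they measure smoothness by differences between dyadic scales. This gives optimal rates of approximation, with constants that depend on $q$. The dependence enters through the $L^1$ norm of the kernel. We avoid it by using the partial sum kernel, which also preserves moments, only in $L^2$. A classifier takes only the values $0$ and $1$, and so it is unchanged by the cubic $3a^2-2a^3$, which is flat at both of these values. After composition with this cubic, each dyadic difference splits into two factors, \textbf{both} small and smooth in $L^2$. We apply the kernel to each factor and multiply the results.

We obtain the following.
\begin{enumerate}
\item A Jackson theorem in $L^1$ with an absolute constant, for Gauss space and for arbitrary product spaces (Theorem~\ref{jacksontheo}). It removes the logarithm from the bounds of both \cite{fkv} and \cite{psw}.
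\item A version of every order for classifiers (Theorem~\ref{maintheo}). Any power rate of decay of the \textbf{squared} $L^2$ error is also a rate for the $L^1$ error.
\item Matching lower bounds (Theorem~\ref{lowertheo}). For intersections of $r$ halfspaces, we obtain the order $(\log r)/\epsilon^2$ when $\epsilon\le c/\log\log r$. The lower bounds known to us were $1/\epsilon^2$ and, up to logarithmic factors, $\sqrt{\log r}/\epsilon$ \cite{dkpz}, as well as $\log r/\log\log r$ for constant $\epsilon$ \cite{hssv}.
\end{enumerate}

Several ingredients are classical. The cubic is the usual majority-of-three polynomial for error reduction. Telescoping a nonlinear function along dyadic scales is the device behind the paralinearization of Bony and Meyer \cite{meyer}. Products of $L^2$ approximants occur in the Markov--Stieltjes and Beurling--Selberg constructions. The random polytope in our lower bound is that of Nazarov \cite{nazarov}.

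Section~\ref{backsect} contains notation and known facts. The theorems are stated in Section~\ref{mainsect}, and the polynomial is constructed in Section~\ref{algsect}. Section~\ref{exsect} treats particular classes. All the proofs are in Section~\ref{pfsect}.

\section{Background and notation}\label{backsect}
\subsection{Hermite and Hoeffding expansions}
We work on a probability space $(\XX,\mu)$ of one of two kinds. All $L^p$ norms refer to $\mu$.
\begin{itemize}
\item[(G)] $\XX=\RR^q$, and $\mu$ is the standard Gaussian measure. The space $\Pi_n$ consists of the polynomials of total degree at most $n$, and $\Proj_m$ is the orthogonal projection onto the span of the Hermite polynomials of total degree $m$. We write $\gamma(s)=(2\pi)^{-1/2}e^{-s^2/2}$.
\item[(P)] $(\XX,\mu)$ is a product of $q$ arbitrary probability spaces. The space $\Pi_n$ is spanned by the bounded measurable functions that depend on at most $n$ coordinates. If $f=\sum_{C\subseteq\{1,\ldots,q\}}f_C$ is the Hoeffding (Efron--Stein) decomposition \cite[Chapter~8]{odonnell}, then $\Proj_mf=\sum_{|C|=m}f_C$. On the cube $\{-1,1\}^q$, $\Pi_n$ is the usual space of polynomials.
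\end{itemize}
In both settings, we put
$$
W_m(f)=\|\Proj_mf\|_2^2,\qquad \sigma_n(f)=\sum_{m=0}^n\Proj_mf .
$$
If $f$ is bounded, then $\sigma_n(f)\in\Pi_n$, and it has the same moments as $f$ up to degree $n$. The product of two members of $\Pi_n$ is in $\Pi_{2n}$.

\medskip
\noindent\textbf{Constant convention:} The symbols $c,c_1,\ldots$ stand for positive constants, which may change from line to line. They are absolute, except that they may depend on the order $S$ wherever one is present. They never depend on $q$ or $\mu$.

\subsection{Noise sensitivity}
Let $\x,\x'$ be independent with law $\mu$, and $t>0$. In setting (G), let $\x_t=e^{-t}\x+\sqrt{1-e^{-2t}}\,\x'$. In setting (P), let $\x^B$ denote $\x$ with the coordinates in $B$ replaced by those of $\x'$, and let $\x_t=\x^B$, where $B$ contains each index independently with probability $1-e^{-t}$. The noise operator and the noise sensitivity are
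$$
U_tf(\x)=\EE(f(\x_t)|\x)=\sum_{m\ge0}e^{-tm}\Proj_mf(\x),\qquad \omega(f,t)=\EE|f(\x)-f(\x_t)| .
$$
A \textbf{classifier} is a measurable function $f:\XX\to\{0,1\}$. For a classifier,
\begin{equation}\label{nsformula}
\omega(f,t)=\EE(f(\x)-f(\x_t))^2=2\sum_{m\ge1}(1-e^{-tm})W_m(f).
\end{equation}
In setting (G), the Gaussian surface area of a Borel set $A$ is $\Gamma(A)=\liminf_{\delta\downarrow0}\mu(A_\delta\setminus A)/\delta$, where $A_\delta$ is the $\delta$-neighborhood of $A$. In setting (P), the total influence of $f$ is $I(f)=\sum_{i=1}^q\EE|f(\x)-f(\x^{\{i\}})|$.

\begin{prop}\label{knownprop}
{\rm (a)} In setting {\rm (G)}, for Lipschitz functions $f$ and Borel sets $A$,
$$
\omega(f,t)\le2\sqrt{t/\pi}\,\||\nabla f|\|_1,\qquad \omega(\one_A,t)\le2\sqrt{t/\pi}\,\Gamma(A).
$$
{\rm (b)} In setting {\rm (P)}, $\omega(f,t)\le tI(f)$.\\
{\rm (c)} In setting {\rm (G)}, $\|P\|_2\le3^n\|P\|_1$ for $P\in\Pi_n$.
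\end{prop}

Part (a) is the inequality of Pisier and Ledoux \cite{ledoux}; see also \cite{kos}. Part (b) follows by replacing the coordinates one at a time. Part (c) follows from H\"older's inequality and the hypercontractive bound $\|P\|_4\le3^{n/2}\|P\|_2$ \cite{odonnell}.

\subsection{Function approximation}
We write
$$
E_{n,p}(f)=\inf_{P\in\Pi_n}\|f-P\|_p,\qquad \Deg(f,\epsilon)=\min\{n: E_{n,1}(f)\le\epsilon\},\qquad \Deg(\mathcal{C},\epsilon)=\sup_{f\in\mathcal{C}}\Deg(f,\epsilon).
$$
Sets are identified with their indicator functions. For an integer $S\ge1$, we define
\begin{equation}\label{omegadef}
\Omega_S(f,t)=\sum_{m\ge1}\min(1,tm)^S\,W_m(f).
\end{equation}
This is the square of an $L^2$ modulus of smoothness. It is non-decreasing in $t$, and
\begin{equation}\label{doubling}
\Omega_S(f,\lambda t)\le\lambda^S\Omega_S(f,t),\qquad\lambda\ge1 .
\end{equation}

\section{Approximation of classifiers}\label{mainsect}
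For a general function, an $L^2$ error $\sqrt\epsilon$ gives only an $L^1$ error $\sqrt\epsilon$. Our first theorem shows that for classifiers the square root can be dropped, once the $L^2$ error is replaced by a modulus of smoothness of any fixed order.

\begin{theorem}\label{maintheo}
Let $S\ge1$ be an integer. In both settings {\rm (G)} and {\rm (P)}, for every classifier $f$ and every integer $n\ge1$,
\begin{equation}\label{mainest}
E_{n,1}(f)\le c\,\Omega_S(f,1/n),
\end{equation}
where $c$ depends only on $S$.
\end{theorem}

The case $S=1$ leads to a theorem for all integrable functions.

\begin{theorem}\label{jacksontheo}
There is an absolute constant $c$ such that in both settings, for every $f\in L^1$ and every integer $n\ge1$,
\begin{equation}\label{jackson}
E_{n,1}(f)\le c\,\omega(f,1/n).
\end{equation}
In particular, in setting {\rm (G)}, for Lipschitz functions $f$ and Borel sets $A$,
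\begin{equation}\label{gaussjackson}
E_{n,1}(f)\le\frac{c\,\||\nabla f|\|_1}{\sqrt n},\qquad E_{n,1}(\one_A)\le\frac{c\,\Gamma(A)}{\sqrt n},
\end{equation}
and in setting {\rm (P)},
\begin{equation}\label{prodjackson}
E_{n,1}(f)\le c\,I(f)/n .
\end{equation}
\end{theorem}

The next theorem shows that \eref{gaussjackson} cannot be improved, even for polytopes. Part (a) is essentially known (cf. \cite{dkpz}), and we include its short proof as a model for part (b).

\begin{theorem}\label{lowertheo}
In setting {\rm (G)}, the following hold with absolute constants.\\
{\rm (a)} For every integer $\ell\ge1$, there is a union $A\subset\RR$ of $\ell$ intervals with $\Gamma(A)\le\ell$ and
$$
\Deg(A,\epsilon)\ge c\,\ell^2/\epsilon^2,\qquad0<\epsilon\le c_1 .
$$
{\rm (b)} If $\theta\ge c_2$ and $q\ge100\,\theta^4$, there is an intersection $A\subset\RR^q$ of at most $\exp(\theta^2)$ halfspaces with
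$$
\Deg(A,\epsilon)\ge c\,\theta^2/\epsilon^2,\qquad0<\epsilon\le c_1/\log\theta .
$$
\end{theorem}

\begin{rem}{\rm
Let $f$ be a classifier with $E_{n,2}(f)^2\le B(n+1)^{-\beta}$ for all $n\ge0$, where $\beta>0$. We take $S>\beta$ and sum \eref{omegadef} over dyadic blocks. Theorem~\ref{maintheo} then gives $E_{n,1}(f)\le c(\beta)Bn^{-\beta}$. The noise sensitivity cannot detect a rate faster than $1/n$, because the positive kernel $U_t$ saturates. The non-positive kernels \eref{Tdef} below remove this limit.
\qed}\end{rem}

\begin{rem}{\rm
Theorem~\ref{jacksontheo} has a two-sample interpretation. Let $\nu_1,\nu_2$ be probability measures on $\RR^q$ with the same moments up to degree $n$, whose densities with respect to the Gaussian measure differ by at most $B$. Then $|\nu_1(A)-\nu_2(A)|\le BE_{n,1}(\one_A)\le cB\,\Gamma(A)/\sqrt n$ for every Borel set $A$.
\qed}\end{rem}

\begin{rem}{\rm
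Our proof uses the fact that a product of two $L^2$ functions is in $L^1$. It does not give a corresponding theorem for $1<p<2$. We also do not know whether the factor $\log\theta$ in Theorem~\ref{lowertheo}(b) is necessary.
\qed}\end{rem}

\section{Algorithms}\label{algsect}
\subsection{Construction of the polynomial}\label{constsect}
We fix $S$, $n$ and a classifier $f$. Let
\begin{equation}\label{Tdef}
T_t=\mathrm{Id}-(\mathrm{Id}-U_t)^S=U_t\sum_{i=0}^{S-1}(\mathrm{Id}-U_t)^i .
\end{equation}
This is the usual linear combination of semigroup operators that raises the order of approximation. It multiplies $\Proj_mf$ by $H(tm)$, where $H(u)=1-(1-e^{-u})^S$ satisfies
\begin{equation}\label{Hbounds}
0\le1-H(u)\le\min(1,u)^S,\qquad0\le H(u)\le Se^{-u},\qquad u\ge0 .
\end{equation}
Next, let
$$
\varphi(a)=3a^2-2a^3,\qquad\Psi(a,b)=3a(1-a)+3b(1-b)+(a-b)^2 .
$$
Direct expansion shows that
\begin{equation}\label{cubic}
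\varphi(a)-\varphi(b)=(a-b)\Psi(a,b),\qquad\varphi(a)=a^2(3-2a),\qquad1-\varphi(a)=(1-a)^2(1+2a).
\end{equation}
For $j\ge0$, we put
\begin{equation}\label{vwdef}
t_j=2^j/n,\qquad g_j=T_{t_j}f,\qquad v_j=g_j-g_{j+1},\qquad w_j=\Psi(g_j,g_{j+1}).
\end{equation}
With $N=\lfloor n/2\rfloor$ and a large integer $J$, our approximation to $f$ is
\begin{equation}\label{Pdef}
P_J=\varphi\left(\int f\,d\mu\right)+\sum_{j=0}^{J-1}\sigma_N(v_j)\,\sigma_N(w_j)\ \in\Pi_n .
\end{equation}

\subsection{Agnostic learning}
The learner does not need to compute \eref{Pdef}. The algorithm of \cite{kkms} minimizes $\sum_j|y_j-P(\x_j)|$ over $P\in\Pi_n$ by linear programming, and then chooses a threshold for $P$. Let $\mu$ be the Gaussian measure or the uniform measure on the cube, and $n\ge\Deg(\mathcal{C},\epsilon)$. The analysis in \cite{kkms} shows that time and sample size polynomial in $q^n$ and $1/\epsilon$ give an expected error at most $\mathsf{opt}+2\epsilon$, where $\mathsf{opt}$ is the least error in $\mathcal{C}$. Hence, Theorem~\ref{jacksontheo} has the following consequence.

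\begin{cor}
Let $q\ge2$, $\Gamma,I\ge1$ and $0<\epsilon<1$. Sets of Gaussian surface area at most $\Gamma$ can be learned agnostically under the Gaussian measure in time $q^{O(\Gamma^2/\epsilon^2)}$. Classifiers of total influence at most $I$ can be learned agnostically under the uniform measure on the cube in time $q^{O(I/\epsilon)}$.
\end{cor}

\section{Examples}\label{exsect}
\subsection{Gaussian measure}
The Gaussian surface area is at most $d/\sqrt{2\pi}$ for a polynomial threshold function of degree $d$ \cite{kane}. It is at most $c\sqrt{\log r}$ for an intersection of $r\ge2$ halfspaces (Nazarov; see \cite{kos}), and at most $4q^{1/4}$ for a convex set \cite{ball}. Therefore, \eref{gaussjackson} gives the upper bounds in the following table for all $q$ and all $\epsilon\in(0,1)$. The last column gives the range in which we prove a lower bound of the same order.

\begin{center}
\begin{tabular}{|l|c|l|}
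\hline
Class $\mathcal{C}$ & Order of $\Deg(\mathcal{C},\epsilon)$ & Range of the lower bound\\
\hline
Surface area at most $\Gamma$, $\Gamma\ge1$ & $\Gamma^2/\epsilon^2$ & $\epsilon\le c$\\
Polynomial threshold functions of degree $d\ge2$ & $d^2/\epsilon^2$ & $\epsilon\le c$\\
Intersections of at most $r$ halfspaces & $(\log r)/\epsilon^2$ & $r\ge c_1$, $q\ge100\log^2r$, $\epsilon\le c/\log\log r$\\
Convex subsets of $\RR^q$ & $\sqrt q/\epsilon^2$ & $q\ge c_1$, $\epsilon\le c/\log q$\\
\hline
\end{tabular}
\end{center}

For the first two rows, we use Theorem~\ref{lowertheo}(a) with $\ell=\lfloor\Gamma\rfloor$ and $\ell=\lfloor d/2\rfloor$. Integration over the remaining variables shows that $A\times\RR^{q-1}$ needs the same degree as $A$. For the last two rows, we use Theorem~\ref{lowertheo}(b) with $\theta^2=\log r$ and $\theta^2=\sqrt q/10$.

\subsection{Product measures}
Let $f$ be the indicator of $\{\sum_ia_i(x_i)\ge0\}$ on a product of finite probability spaces. The extension of Peres' theorem in \cite{bow} states that $\omega(f,t)\le c\sqrt t$. Hence, \eref{jackson} gives $\Deg(f,\epsilon)\le c/\epsilon^2$, uniformly over all such measures. The degree obtained in \cite{bow} is $O(1/\epsilon^4)$, and the method of \cite{fkv} gives $O(\log(1/\epsilon)/\epsilon^2)$.

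On the uniform cube, a monotone classifier has $I(f)\le\sqrt q$ \cite[Chapter~2]{odonnell}, so that $\Deg(f,\epsilon)\le c\sqrt q/\epsilon$. A self-bounding function $f:\{-1,1\}^q\to[0,1]$ satisfies $\sum_i(f(\x)-\min_{x_i}f(\x))\le f(\x)$, and hence $I(f)\le1$. Thus, \eref{prodjackson} gives $\Deg(f,\epsilon)\le c/\epsilon$, in place of the bound $O(\log(1/\epsilon)/\epsilon)$ in \cite{fkv}.

\section{Proofs}\label{pfsect}
The plan for Theorem~\ref{maintheo} is as follows. The $L^1$ norm of $v_jw_j$ may be as large as $2^{jS}\Omega_S(f,1/n)$. So, each factor has to be approximated in $L^2$ with a relative error that decays faster than $2^{-jS}$. For $v_j$, this is a statement about multipliers. The factor $w_j$ is quadratic in $f$, and we need dimension-free bounds for high derivatives of a product. These are given in Section~\ref{dersect}. The upper bounds are proved in Section~\ref{uppersect}, and the lower bounds in Section~\ref{lowersect}.

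\subsection{Derivatives of higher order}\label{dersect}
We call a function \textbf{regular} if it is smooth and its derivatives of each order, including order $0$, are bounded (setting (G)), or if it is bounded and measurable (setting (P)). For regular $f$ and an integer $i\ge0$, we define a function $D_if\ge0$. In setting (G),
$$
(D_if)^2=\sum_{|\k|_1=i}\frac{(\partial^\k f)^2}{\k!}.
$$
In setting (P),
$$
(D_if)(\x)^2=2^{-i}\sum_{|A|=i}\EE_{\x'}\left(\Delta_Af(\x,\x')\right)^2,\qquad\Delta_Af(\x,\x')=\sum_{B\subseteq A}(-1)^{|A\setminus B|}f(\x^B).
$$
Thus, $D_0f=|f|$. Estimates like the following are familiar in the study of these semigroups, where part (b) is known as a reverse Poincar\'e inequality. We give the proofs because the constants matter here.

\begin{lemma}\label{derlemma}
Let $f,g$ be regular, $F$ be bounded and measurable, and $i,M\ge0$ be integers.\\
{\rm (a)} We have $\|D_if\|_2^2=\sum_{m}\binom mi W_m(f)$. In particular, $f\mapsto\|D_if\|_2$ is a seminorm.\\
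{\rm (b)} For $t>0$, $U_tF$ is regular, and $D_i(U_tF)\le t^{-i/2}\sup|F|$ everywhere.\\
{\rm (c)} We have $\|D_M(fg)\|_2^2\le2^M\sum_{i=0}^M\|(D_ig)(D_{M-i}f)\|_2^2$.
\end{lemma}

\begin{Proof}\
\emph{Setting} (G). Let $h_\bl$ be the orthonormal Hermite polynomials. Integration by parts shows that the coefficient of $h_{\bl-\k}$ in $\partial^\k f$ is $\sqrt{\bl!/(\bl-\k)!}$ times the coefficient of $h_\bl$ in $f$. Part (a) follows from Parseval's identity and $\sum_{|\k|_1=i}\binom{\bl}{\k}=\binom{|\bl|_1}{i}$.

Differentiation of the Gaussian kernel gives
$$
\frac{\partial^\k U_tF(\x)}{\sqrt{\k!}}=(e^{2t}-1)^{-|\k|_1/2}\int F\left(e^{-t}\x+\sqrt{1-e^{-2t}}\,\z\right)h_\k(\z)\,d\mu(\z).
$$
Part (b) follows from Bessel's inequality and $e^{2t}-1\ge t$.

If $|\k|_1=M$, then $\sum_{\bl\le\k}\binom\k\bl=2^M$. The Leibniz rule and the Schwarz inequality give
$$
\frac{(\partial^\k(fg))^2}{\k!}\le2^M\sum_{\bl\le\k}\frac{(\partial^\bl g)^2}{\bl!}\,\frac{(\partial^{\k-\bl}f)^2}{(\k-\bl)!}.
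$$
We sum over $\k$ and integrate to obtain part (c).

\emph{Setting} (P). We have $\Delta_Af_C=0$ unless $A\subseteq C$. For fixed $A$, the functions $f_C(\x^B)$ with $B\subseteq A\subseteq C$ are mutually orthogonal in $L^2(\mu\times\mu)$. Hence, $\EE(\Delta_Af)^2=2^{|A|}\sum_{C\supseteq A}\|f_C\|_2^2$. Summation over $A$ proves part (a).

For part (b), let $\delta=1-e^{-t}$. We fix $\x,\x'$, and regard $B\mapsto F(\x^B)$ as a function of $q$ independent bits, each with mean $\delta$. Let $d_A(\x,\x')$ be its mixed difference in the bits of $A$, averaged over the other bits. Its coefficient at $A$ in the orthonormal product basis is $(\delta(1-\delta))^{|A|/2}d_A$. By Bessel's inequality,
$$
\sum_{|A|=i}d_A(\x,\x')^2\le(\delta(1-\delta))^{-i}\sup|F|^2 .
$$
In each coordinate, $U_t$ acts as $e^{-t}\,\mathrm{Id}$ plus $\delta$ times the mean, and a difference in that coordinate annihilates the mean. Therefore, $\Delta_AU_tF$ is $e^{-t|A|}$ times the mean of $d_A$ over the coordinates of $\x'$ outside $A$. Jensen's inequality now gives
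$$
\sum_{|A|=i}\EE_{\x'}(\Delta_AU_tF)^2\le e^{-2ti}(\delta(1-\delta))^{-i}\sup|F|^2=(e^t-1)^{-i}\sup|F|^2\le t^{-i}\sup|F|^2 .
$$

For part (c), we use the Leibniz rule for differences,
$$
\Delta_C(fg)(\x,\x')=\sum_{B\subseteq C}\Delta_Bg(\x,\x')\,\Delta_{C\setminus B}f(\x^B,\x').
$$
In the term with index $B$, we exchange the coordinates of $\x$ and $\x'$ that lie in $B$. This preserves $\mu\times\mu$, and changes the term into $\pm\Delta_Bg(\x,\x')\,\Delta_{C\setminus B}f(\x,\x')$. Given $\x$, these two factors are independent, since they involve disjoint coordinates of $\x'$. Hence, for $|C|=M$,
$$
\EE(\Delta_C(fg))^2\le2^M\sum_{B\subseteq C}\EE_\x\left[\EE_{\x'}(\Delta_Bg)^2\ \EE_{\x'}(\Delta_{C\setminus B}f)^2\right].
$$
We sum over $C$, drop the condition that the two index sets be disjoint, and multiply by $2^{-M}$. This proves part (c).
\end{Proof}

\subsection{Proofs of Theorems~\ref{maintheo} and \ref{jacksontheo}}\label{uppersect}
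We use the notation of Section~\ref{constsect}, and write $\Omega(t)=\Omega_S(f,t)$ and $M=2S+2$.

\begin{lemma}\label{factorlemma}
For every $j\ge0$,
\begin{equation}\label{gbounds}
|g_j|\le2^S,\qquad\|f-g_j\|_2^2\le\Omega(t_j),
\end{equation}
\begin{equation}\label{vwsmall}
\|v_j\|_2^2+\|w_j\|_2^2\le c\,\Omega(t_j),
\end{equation}
\begin{equation}\label{vwsmooth}
\|D_Mv_j\|_2^2+\|D_Mw_j\|_2^2\le c\,t_j^{-M}\Omega(t_j).
\end{equation}
\end{lemma}

\begin{Proof}\
By \eref{Tdef}, $g_j=U_{t_j}F$ with $|F|\le\sum_{i<S}2^i\le2^S$. So, $g_j$ is regular, and Lemma~\ref{derlemma}(b) gives
\begin{equation}\label{gsup}
D_ig_j\le2^St_j^{-i/2},\qquad i\ge0 .
\end{equation}
The case $i=0$ is the first bound in \eref{gbounds}. The second follows from \eref{Hbounds} and Parseval's identity.

Since $f$ takes only the values $0$ and $1$, we have $\Psi(f,f)=0$. The function $\Psi$ is Lipschitz on $[-2^S,2^S]^2$. Hence,
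$$
|v_j|+|w_j|\le c\left(|f-g_j|+|f-g_{j+1}|\right).
$$
Together with \eref{gbounds} and \eref{doubling}, this proves \eref{vwsmall}.

If $S\le i\le M$, then $u^ie^{-2u}\le c\min(1,u)^S$ for $u\ge0$. Therefore, Lemma~\ref{derlemma}(a) and \eref{Hbounds} give
\begin{equation}\label{gl2}
\|D_ig_j\|_2^2\le S^2\sum_{m\ge1}m^ie^{-2t_jm}W_m(f)\le c\,t_j^{-i}\Omega(t_j),\qquad S\le i\le M .
\end{equation}
Now let $g,\tilde g\in\{g_j,g_{j+1}\}$, and $0\le i\le M$. At least one of $i$ and $M-i$ is at least $S$. In the product $(D_ig)(D_{M-i}\tilde g)$, we use \eref{gl2} for a factor of such an order, and \eref{gsup} for the other factor. Since $t_{j+1}=2t_j$, Lemma~\ref{derlemma}(c) and \eref{doubling} yield
\begin{equation}\label{gprod}
\|D_M(g\tilde g)\|_2^2\le c\,t_j^{-M}\Omega(t_j).
\end{equation}
The functions $v_j$ and $w_j$ are fixed linear combinations of $g_j$, $g_{j+1}$ and such products. So, \eref{vwsmooth} follows from \eref{gprod} and \eref{gl2} with $i=M$.
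\end{Proof}

\noindent\textsc{Proof of Theorem~\ref{maintheo}.}
If $n<2M$, a constant approximation suffices, because
$$
\left\|f-\int f\,d\mu\right\|_1=2\sum_{m\ge1}W_m(f)\le2n^S\Omega(1/n).
$$
Let $n\ge2M$. If $m>N$, then $m>n/2\ge M$, and $\binom mM\ge(m/M)^M\ge(n/(2M))^M$. By Lemma~\ref{derlemma}(a), every regular function $v$ satisfies $\|v-\sigma_N(v)\|_2\le cn^{-M/2}\|D_Mv\|_2$. Since $nt_j=2^j$ and $M/2=S+1$, \eref{vwsmooth} gives
$$
\|v_j-\sigma_N(v_j)\|_2+\|w_j-\sigma_N(w_j)\|_2\le c\,2^{-j(S+1)}\Omega(t_j)^{1/2}.
$$
The operator $\sigma_N$ is a contraction in $L^2$. Using the Schwarz inequality, \eref{vwsmall} and \eref{doubling}, we obtain
\begin{align}
\|v_jw_j-\sigma_N(v_j)\sigma_N(w_j)\|_1&\le\|v_j-\sigma_N(v_j)\|_2\|w_j\|_2+\|v_j\|_2\|w_j-\sigma_N(w_j)\|_2\nonumber\\
&\le c\,2^{-j(S+1)}\Omega(t_j)\le c\,2^{-j}\Omega(1/n).\label{scaleerror}
\end{align}
The last two identities in \eref{cubic} and the bound $|g_0|\le2^S$ show that $|f-\varphi(g_0)|\le c|f-g_0|^2$ everywhere. Hence,
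\begin{equation}\label{firsterror}
\|f-\varphi(g_0)\|_1\le c\,\Omega(1/n).
\end{equation}
The first identity in \eref{cubic} gives $\varphi(g_0)=\varphi(g_J)+\sum_{j<J}v_jw_j$. Also, by \eref{Hbounds},
$$
\left\|\varphi(g_J)-\varphi\left(\int f\,d\mu\right)\right\|_1\le c\left\|g_J-\int f\,d\mu\right\|_2\le ce^{-t_J}.
$$
Together with \eref{scaleerror} and \eref{firsterror}, these show that the polynomial \eref{Pdef} satisfies
$$
\|f-P_J\|_1\le c\,\Omega(1/n)+ce^{-t_J},
$$
with $c$ independent of $J$. We let $J\to\infty$ to obtain \eref{mainest}.
\qed

\noindent\textsc{Proof of Theorem~\ref{jacksontheo}.}
Since $\min(1,u)\le2(1-e^{-u})$, \eref{nsformula} gives $\Omega_1(f,t)\le\omega(f,t)$ for every classifier $f$. So, \eref{jackson} holds for classifiers. If $f$ takes finitely many values $a_0<\cdots<a_\ell$, then
$$
f=a_0+\sum_{i=1}^\ell(a_i-a_{i-1})\one_{\{f\ge a_i\}},\qquad\omega(f,t)=\sum_{i=1}^\ell(a_i-a_{i-1})\,\omega(\one_{\{f\ge a_i\}},t).
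$$
Since $E_{n,1}$ is a seminorm that vanishes on constants, \eref{jackson} holds for such $f$ with the same constant. These functions are dense in $L^1$, and both sides of \eref{jackson} are continuous in $L^1$. This proves \eref{jackson}. The estimates \eref{gaussjackson} and \eref{prodjackson} follow from Proposition~\ref{knownprop}(a) and (b).
\qed

\subsection{Witness functions and the proof of Theorem~\ref{lowertheo}}\label{lowersect}
A lower bound for $\|\one_A-P\|_1$ is witnessed by a bounded function $h$ that is correlated with $\one_A$ and nearly orthogonal to $\Pi_n$, through the inequality
\begin{equation}\label{witness}
\|h\|_\infty\|\one_A-P\|_1\ge\int_Ah\,d\mu-\left|\int Ph\,d\mu\right| .
\end{equation}
It is enough to consider $P\in\Pi_n$ with $\|P\|_1\le2$, since otherwise $\|\one_A-P\|_1>1$. Proposition~\ref{knownprop}(c) then gives $\|P\|_2\le2\cdot3^n$.

In one variable, $U_{\log2}$ maps $\sin(\nu s+b)$ to $e^{-3\nu^2/8}\sin(\nu s/2+b)$. Also, $\|\sigma_n(g)\|_2\le2^n\|U_{\log2}\,g\|_2$ for every $g\in L^2$. Therefore,
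\begin{equation}\label{sinetail}
\|\sigma_n(\sin(\nu\,\cdot+b))\|_2\le2^ne^{-3\nu^2/8},\qquad\nu,b\in\RR .
\end{equation}

\noindent\textsc{Proof of part} (a).
Let $A=\bigcup_{i=0}^{\ell-1}[i/\ell,(i+1/2)/\ell]$. Then $\Gamma(A)\le2\ell\gamma(0)\le\ell$. For $n\ge1$, let $\nu$ be the least odd multiple of $2\pi\ell$ with $\nu\ge10\sqrt n$, and $h(s)=\sin(\nu s)$. On each interval $[a,b]$ of $A$, we have $\cos(\nu a)=1$ and $\cos(\nu b)=-1$. Two integrations by parts give
$$
\int_a^bh\gamma\,ds=\frac{\gamma(a)+\gamma(b)}{\nu}-\frac1{\nu^2}\int_a^bh\gamma''\,ds .
$$
Hence, $\int_Ah\,d\mu\ge2\ell\gamma(1)/\nu-\nu^{-2}$. By \eref{sinetail}, $|\int Ph\,d\mu|\le2\cdot6^ne^{-3\nu^2/8}\le\nu^{-2}$. Since $2\gamma(1)>0.48$ and $10\le\nu\le10\sqrt n+4\pi\ell$, \eref{witness} yields
$$
E_{n,1}(\one_A)\ge\frac{\ell}{4(10\sqrt n+4\pi\ell)} .
$$
This implies part (a).
\qed

\noindent\textsc{Proof of part} (b).
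We place a localized oscillating kernel across each facet of a polytope. Throughout, $\theta$ is larger than a suitable absolute constant, $K\ge32\log\theta$, and $n\le\theta^2K^2/100$.

\emph{Step 1: the kernel.} Let
$$
\kappa(y)=c_0\int_\RR e^{i\xi y}\exp(-\cosh(\xi/4))\,d\xi,
$$
with $c_0$ chosen so that $\kappa(0)=1$. This function is real and even. For real $\xi$ and $|b|\le4$, we have $\Re\cosh((\xi+ib)/4)\ge\frac12\cosh(\xi/4)$. So, we may move the contour to $\Im\xi=\pm4$, and obtain
\begin{equation}\label{kappadecay}
|\kappa(y)|+|\kappa'(y)|+|\kappa''(y)|\le ce^{-4|y|}.
\end{equation}
We use the variable $y=\theta(s-\theta)$, in which
\begin{equation}\label{ychange}
\gamma(s)\,ds=\alpha\exp\left(-y-\frac{y^2}{2\theta^2}\right)dy,\qquad\alpha=\frac{\gamma(\theta)}{\theta},
\end{equation}
and put $\eta(s)=-\kappa(y)\sin(Ky)$. Let $\rho(y)=\kappa(y)\exp(-y-y^2/(2\theta^2))$. Then $\rho(0)=1$, and $\rho,\rho',\rho''$ are bounded in modulus by $ce^{-2|y|}$. If $-\infty\le y_-\le-L$, two integrations by parts give
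\begin{equation}\label{facetgain}
-\int_{y_-}^0\rho(y)\sin(Ky)\,dy\ge\frac{1-ce^{-2L}-c/K}{K}\ge\frac1{2K},
\end{equation}
where we now fix $L$ as a sufficiently large absolute constant.

We also have $\eta(s)=-c_0\int_\RR\exp(-\cosh(\xi/4))\sin((K+\xi)y)\,d\xi$. We use \eref{sinetail} with frequency $\theta(K+\xi)$, and split the integral at $|\xi|=K/2$. Since $e^{K/8}\ge\theta^2K^2$, this gives
\begin{equation}\label{etatail}
\|\sigma_n(\eta)\|_2\le2^n\left(e^{-3\theta^2K^2/32}+c\exp(-e^{K/8}/4)\right)\le c\,2^ne^{-3\theta^2K^2/32}.
\end{equation}

\emph{Step 2: the polytope.} Let $r=\lfloor1/(6e^L\alpha)\rfloor$. Then $r\le\exp(\theta^2)$ and $r\alpha\ge c$. For unit vectors $\u_1,\ldots,\u_r$, we put
$$
y_i(\x)=\theta(\x\cdot\u_i-\theta),\qquad A=\{\x:y_i(\x)\le0\mbox{ for }1\le i\le r\}.
$$
Let $\z_i(\x)=\x+(\theta-\x\cdot\u_i)\u_i$ be the projection of $\x$ onto the hyperplane $\{y_i=0\}$. Then
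\begin{equation}\label{ylip}
|y_j(\x)-y_j(\z_i(\x))|\le|y_i(\x)| .
\end{equation}
Let $G_i$ be the set of those $\x$ for which
$$
\sum_{j\ne i}\exp(2y_j(\z_i(\x)))\le e^{-2L}.
$$
It is a union of lines parallel to $\u_i$. We claim that the vectors can be chosen, independently of $K$ and $n$, so that
\begin{equation}\label{goodmass}
\sum_{i=1}^r\mu(G_i)\ge r/8 .
\end{equation}

To see this, we choose them independently and uniformly on the sphere, and choose $\x$ independently with law $\mu$. Let $\z=\z_i(\x)$. Then $|\z|^2-\theta^2$ is chi-square with $q-1$ degrees of freedom. Since $\theta^2\le\sqrt q/10$ and $q$ is large, the central limit theorem shows that $q/2\le|\z|^2\le q-3$ with probability at least $1/4$. We condition on $\x$ and $\u_i$ for which this holds. For $j\ne i$, the density of $\z\cdot\u_j$ at $s$ is at most
$$
\frac1{|\z|}\sqrt{\frac q{2\pi}}\left(1-\frac{s^2}{|\z|^2}\right)_+^{(q-3)/2}\le\sqrt2\,\gamma(s).
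$$
By Markov's inequality and \eref{ychange}, the conditional probability that $\x\notin G_i$ is at most
$$
\sum_{j\ne i}\EE\min\left(1,e^{2(y_j(\z)+L)}\right)\le\sqrt2\,r\alpha\int_\RR\min(1,e^{2(y+L)})e^{-y}\,dy=2\sqrt2\,e^Lr\alpha\le\frac12 .
$$
So, the expected value of $\mu(G_i)$ is at least $1/8$, and some choice of the vectors satisfies \eref{goodmass}.

\emph{Step 3: the witness function.} We define
$$
h(\x)=\sum_{i=1}^r\eta(\x\cdot\u_i)\one_{G_i}(\x),
$$
and estimate the three quantities in \eref{witness}.

First, let $\x\in\bigcup_iG_i$. Among the indices with $\x\in G_i$, we choose $i$ with the least $|y_i(\x)|$. For every other index $j$ with $\x\in G_j$, \eref{ylip} gives
$$
-4|y_j(\x)|\le2y_j(\x)-2|y_i(\x)|\le2y_j(\z_i(\x)).
$$
By \eref{kappadecay} and the definition of $G_i$, we have $|h(\x)|\le c(1+e^{-2L})$. Thus, $\|h\|_\infty\le c$.

Next, consider a line in $G_i$ parallel to $\u_i$, parametrized by $y=y_i$. At $y=0$, we have $y_j\le-L$ for all $j\ne i$. By \eref{ylip} and convexity, the line meets $A$ in an interval with endpoints $y_-\in[-\infty,-L]$ and $0$. We integrate along such lines first, and use \eref{ychange}, \eref{facetgain} and \eref{goodmass} to obtain
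$$
\int_Ah\,d\mu\ge\frac\alpha{2K}\sum_{i=1}^r\mu(G_i)\ge\frac cK .
$$

Finally, the restriction of $P$ to a line has degree at most $n$. So, in the $i$-th term of $\int Ph\,d\mu$, we may replace $\eta$ by $\sigma_n(\eta)$. By \eref{etatail} and the bound on $n$,
$$
\left|\int Ph\,d\mu\right|\le r\|P\|_2\|\sigma_n(\eta)\|_2\le c\,e^{\theta^2}6^ne^{-3\theta^2K^2/32}\le c\,e^{\theta^2-\theta^2K^2/20}\le c\,e^{-K^2}.
$$

In view of \eref{witness}, there is an absolute constant $c_3$ such that $E_{n,1}(\one_A)\ge c_3/K$ whenever $K\ge32\log\theta$ and $n\le\theta^2K^2/100$. If $\epsilon\le c_3/(64\log\theta)$, we may take $K=c_3/(2\epsilon)$, and conclude that $\Deg(A,\epsilon)\ge c_3^2\theta^2/(400\epsilon^2)$.
\qed

\end{document}
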